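\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbf E}
\def\bP{\mathbf P}
\def\N{\mathcal N}
\def\nn{\mathfrak n}
\def\e{\varepsilon}
\def\T{\mathbb T}
\def\G{\mathcal G}
\def\KK{\mathcal K^{(n)}_\alpha}
\def\vt{\vartheta}

\begin{document}
\title{Power Loss for Poisson Processes\\ with a Signal of Unknown Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We observe $n$ periods of a Poisson process on $\mathbb R^d$ whose intensity is a known dark current plus a nonnegative bounded periodic signal of unknown shape. At a fixed level, we test that the root mean square amplitude does not exceed a given positive value. Over a Sobolev ball of smoothness $s>d/4$, the minimax power loss with respect to the envelope power function is asymptotic to $C\,n^{-(4s-d)/(4s+2d)}$, and we find $C$ explicitly. A uniform loss of order $o(n^{-1/2})$ is therefore possible if and only if $s>d$. The loss is of larger order than the risk of estimating the score, and no test attains its rate for two different values of $s$.
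\end{abstract}

\section{Introduction}
Suppose that an inhomogeneous Poisson process $X^{(n)}$ is observed on a set $\mathbb A_n\subset\mathbb R^d$ made of $n$ cells of the lattice $\mathbb Z^d$, and that its intensity is
$$
\vt\,S(x)+\lambda .
$$
The dark current $\lambda>0$ is known. The shape $S\ge0$ is $\mathbb Z^d$-periodic and unknown. Let $\T=\mathbb R^d/\mathbb Z^d$, and denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the scalar product of $L^2(\T)$. We normalize $\|S\|=1$, so that $\vt=\|g\|$ is the root mean square amplitude of the signal $g=\vt S$. Fix $0<\vt_0<M$ and let $\G$ be the set of all signals with $0\le g\le M$. The hypotheses are
\begin{align*}
&\mathcal H_0:\ g\in\G,\quad \vt\le\vt_0,\\
&\mathcal H_1:\ g\in\G,\quad \vt>\vt_0 .
\end{align*}
For a fixed $\alpha\in(0,1)$, let $\KK$ be the class of (randomized) tests with $\E_g\phi\le\alpha$ for every $g$ in $\mathcal H_0$. The {\sl envelope power function} and the {\sl power loss} of a test $\phi$ are
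$$
\beta_n^*(g)=\sup_{\phi\in\KK}\E_g\phi,\qquad r_n(\phi,g)=\beta^*_n(g)-\E_g\phi .
$$
Thus a test is compared with the best test of the same level that knows the alternative.

For known shape this is the amplitude model of Fazli \cite{Fa}. Under regularity conditions he showed that the score test loses, at the local alternative $u$, an amount asymptotically proportional to $n^{-1}u^3\,\nn(u-z)$. Here $\nn$ is the standard Gaussian density and $z$ is its $1-\alpha$ quantile. The absence of a term of order $n^{-1/2}$ is an instance of the rule that {\sl first order efficiency implies second order efficiency}, see Pfanzagl \cite{Pf1}, Bickel, Chibisov and van Zwet \cite{BCZ} and Bening \cite{Ben}. Second order power bounds for functionals in nonparametric models were derived in \cite{Pf2}.

We ask how much power must be lost when the shape is known only to be smooth. With $g_k$ the Fourier coefficients of $g$, put
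$$
\G(s,L)=\Big\{g\in\G:\ \sum_{k\in\mathbb Z^d}|k|^{2s}|g_k|^2\le L\Big\},\qquad L>0 .
$$
Our main result (Theorem \ref{main}) states that for every $s>d/4$
\begin{equation}\label{intro}
\inf_{\phi\in\KK}\ \sup_{g\in\G(s,L),\ \vt>\vt_0} r_n(\phi,g)\ \sim\
C_*\,\max_{u>0}\Big\{u^{\frac{2s}{2s+d}}\,\nn(u-z)\Big\}\; n^{-\frac{4s-d}{4s+2d}},
\end{equation}
with an explicit constant $C_*$. The supremum includes nonlocal alternatives. The tests that approach the bound keep their level on all of $\mathcal H_0$, where no smoothness is assumed. In particular, for $d/4<s\le d$ there are first order efficient tests, but no test is second order efficient. We also show that the rate cannot be attained without knowing $s$: a test that is optimal in order for a larger smoothness misses the rate \eqref{intro} by a power of $n$ (Theorem \ref{adapt}).

The closest earlier results concern estimators. Golubev and H\"ardle \cite{GH}, Dalalyan, Golubev and Tsybakov \cite{DGT} and Castillo \cite{Cas} found exact second order minimax risks in several Gaussian semiparametric models. There the second order term is the risk of estimating the score, and \cite{DGT,Cas} suggest that this is a general feature. In our problem the efficient score is proportional to $g$, which can be estimated with risk $O(n^{-2s/(2s+d)})$. The loss \eqref{intro} is larger by the factor $n^{d/(4s+2d)}$. It is also larger than the relative excess risk $O(n^{-(4s-d)/(4s+d)})$ of the quadratic estimators of $\vt^2$, which go back to \cite{BR,Lau}.

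The reason is that a bias affects the power linearly, and a quadratic risk only through its square. In the first order theory of linear functionals this fact and the resulting limits to adaptation are known \cite{Low,AK}. Our optimal weights and least favorable priors have the form found by Ermakov \cite{Er} for signal detection, where $\vt_0=0$ (see also \cite{IS,CD}). We use them in a different range, in which the perturbation is far too weak to be detected.

\section{Preliminaries}
Reducing the points of $X^{(n)}$ modulo $\mathbb Z^d$ gives a sufficient statistic. It is a Poisson process $X$ on $\T$ with intensity $nf$, where $f=\lambda+g$. We write $\e=n^{-1/2}$, and $\N$ for the standard Gaussian distribution function. The letters $c,C$ denote positive constants that do not depend on $n$ or on the signal. For a random variable, $Y=O_*(x)$ means that $\E|Y|^p\le C_px^p$ for every $p\geq1$.

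Let $\pi({\rm d}y)=X({\rm d}y)-nf(y){\rm d}y$. For a bounded function $\mathsf k$ on $\T^j$ put
$$
I_j(\mathsf k)=\e^j\int \mathsf k\,{\rm d}\pi^{\otimes j},
$$
the diagonals being excluded (see \cite{LP}, Chapter 12). Integrals of different orders are orthogonal. Moreover $\E I_1(\xi)^2=\int\xi^2f$, and $\E I_2(\mathsf k)^2=2\int \mathsf k^2 f\otimes f$ for symmetric $\mathsf k$.

Given a weight function $w$ on $\mathbb R^d$ and a cut-off $m=m_n$, we set
$$
K(y)=\sum_{k\in\mathbb Z^d}w(k/m)\,e^{2\pi i k\cdot y},\qquad D=m^d,\qquad \rho=\frac Dn,\qquad \kappa^2=\frac{\rho}{\ln n}.
$$
The letter $K$ also stands for the kernel $K(x-y)$ and for convolution with $K$. We consider two conditions.
\begin{itemize}
\item[$\mathcal B_1$.] {\sl The function $w$ is even, infinitely differentiable and compactly supported, $0\le w\le1$, and $w=1$ near the origin.}
\item[$\mathcal B_2$.] {\sl For some $c_0>0$ and all large $n$ we have $n^{c_0}\le D\le n^{1-c_0}$.}
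\end{itemize}
For any smooth compactly supported $w$, the Poisson summation formula gives $\|K\|_1\le C$ and $\|K\|_\infty\le CD$.

We call $\mathsf k$ a {\sl tree kernel} if, for some fixed tree $\mathcal T$ with vertices $1,\dots,v$, $v\ge j$,
$$
|\mathsf k(y_1,\dots,y_j)|\le C\int\prod_{\{i,i'\}\in\mathcal T}H(y_i-y_{i'})\,{\rm d}y_{j+1}\cdots{\rm d}y_v ,
$$
where $H\ge0$ is even, $\|H\|_1\le C$ and $\|H\|_\infty\le CD$. For instance, $H$ may be $1+|K|$ or $K^2/D$.

\begin{lemma}\label{mom}
If $1\le D\le n$ and $\mathsf k$ is a tree kernel on $\T^j$, then $I_j(\mathsf k)=O_*(D^{(j-1)/2})$.
\end{lemma}
\noindent The proof is in the Appendix. We apply the lemma to polynomials
$$
P(f)=\int\prod_{\{i,i'\}\in\mathcal T}K_{ii'}(y_i-y_{i'})\prod_{i=1}^v\big(f(y_i)-\lambda_i\big)\,{\rm d}y_1\cdots{\rm d}y_v,
$$
where $K_{ii'}\in\{K,K^2/D\}$ and $\lambda_i\in\{0,\lambda\}$. Let $\hat P$ be the unbiased estimator obtained by replacing each $f(y_i){\rm d}y_i$ with $n^{-1}X({\rm d}y_i)$ and excluding the diagonals. Substituting $n^{-1}X=f{\rm d}y+\e^2\pi$ gives $\hat P=P+\sum_{j\ge1}\e^jI_j(\mathsf k_j)$. Here each $\mathsf k_j$ is a sum of tree kernels, and $\mathsf k_1=P'$ is the gradient of $P$. Hence
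\begin{equation}\label{poly}
\hat P=P(f)+\e I_1(P')+O_*(\e\sqrt\rho),\qquad I_1(P')=O_*(1).
\end{equation}

The main tool is an Edgeworth expansion for a kernel of growing rank. Its remainder has to be smaller than the {\sl variance} of the quadratic part. From now on $\zeta$ is a standard Gaussian variable independent of $X$.

\begin{theorem}\label{edge}
Let $\mathcal B_2$ hold, and let either $\mathcal B_1$ hold or $K=0$. Suppose that $g\in\G$, $\|\xi\|_\infty\le C$ and $\|\xi\|\ge c$. Put
$$
F=I_1(\xi)+\frac\e2I_2(K)+\kappa\zeta,\qquad \varsigma^2=\E F^2,\qquad
\Gamma=\int\xi^3f+3\langle\xi f,K(\xi f)\rangle .
$$
Then for some $\eta>0$, uniformly in $x\in\mathbb R$, $g$ and $\xi$,
$$
\bP\{F>\varsigma x\}=1-\N(x)+\frac{\e\,\Gamma}{6\varsigma^3}\,(x^2-1)\,\nn(x)+O(\rho\, n^{-\eta}).
$$
\end{theorem}
\noindent This is also proved in the Appendix. Inverting the expansion, we find that the $1-\alpha$ quantile of $F$ equals
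\begin{equation}\label{quant}
z\varsigma+\frac{\e\,\Gamma}{6\varsigma^2}(z^2-1)+O(\rho\, n^{-\eta}).
\end{equation}

\section{Second Order Efficiency}
For a signal $g$ in $\mathcal H_1$ let
$$
\sigma^2=\int g^2f,\qquad u=u_n(g)=\frac{\sqrt n\,(\vt^2-\vt_0^2)}{2\sigma},\qquad
a=\frac{\int g^3f}{\sigma^3},\qquad b=\frac{\int g^2f^2}{\sigma^3}.
$$
The number $u$ is the standardized distance from $\mathcal H_0$. Define
$$
\Pi(u;a,b)=\N(u-z)+\e\,\nn(u-z)\Big[\frac{a\,u(u+z)}6+\frac{b\,u^2}2\Big].
$$
The next theorem is a Poisson counterpart of the bounds in \cite{Pf2}, with the remainder that we need.

\begin{theorem}\label{env}
For every $\eta>0$, uniformly over $g\in\G$ with $0<u\le\ln n$,
$$
\beta_n^*(g)=\Pi(u;a,b)+O(n^{-1+\eta}).
$$
\end{theorem}
\noindent{\bf Proof.} We may assume $\eta<1/2$. We use Theorem \ref{edge} with $K=0$ and $\rho=n^{-1+\eta}$. The symbol $\tilde O$ allows powers of $\ln n$.

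For $0\le t\le C\ln n$ and large $n$, the signal $g_t=fe^{-\e tg}-\lambda$ satisfies $0\le g_t\le g$ and
$$
\|g_t\|^2=\vt^2-2\e t\sigma^2+\e^2t^2\sigma^3(a+b)+O(\e^3t^3).
$$
Hence $\|g_t\|=\vt_0$ for some $t>0$ with $t\sigma=u+\e u^2(a+b)/2+\tilde O(\e^2)$. Denote this signal by $\bar g$, and put $\bar f=\lambda+\bar g$.

Let $\|\xi-g\|_\infty=\tilde O(\e)$. Consider the test $\phi_\xi$ that rejects for large values of $Y=\e\int\xi\,{\rm d}X+\kappa\zeta$ and has size $\alpha$ at $\bar g$. Standardize $Y$ by its mean and variance under $g$. The cosine of the angle between $\xi$ and $g$ in $L^2(f)$ is $1-\tilde O(\e^2)$. Therefore, up to $O(\rho)$, the standardized statistic has under $\bar g$ the mean
$$
-t\sigma+\e u^2a/2=-u-\e u^2b/2
$$
and the variance $1-\e ua$. Under both signals its third cumulant is $\e a+O(\rho)$. By \eqref{quant} the critical value is
$$
z-u-\frac{\e u^2b}2-\frac{\e uza}2+\frac{\e a(z^2-1)}6+O(\rho),
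$$
and Theorem \ref{edge} yields
\begin{equation}\label{lin}
\E_g\phi_\xi=\Pi(u;a,b)+O(\rho).
\end{equation}

{\sl Upper bound.} Enlarge the problem of testing $\bar g$ against $g$ by observing $\zeta$, and give $\zeta$ the mean $t\kappa$ under the alternative. The log-likelihood ratio is then $tY$ plus a constant, with $\xi=g$. So $\phi_g$ is most powerful in the enlarged problem. The mean of $\zeta$ shifts $Y$ by $t\kappa^2=O(\rho)$. By Theorem \ref{edge} and \eqref{lin}, $\beta_n^*(g)\le\Pi(u;a,b)+O(\rho)$.

{\sl Lower bound.} Take $\xi=\bar g-\e z\bar g^2/(2\bar\sigma)$, where $\bar\sigma^2=\int\bar g^2\bar f$. Let $\bar g+\delta$ be any signal in $\mathcal H_0$. Since $\|\bar g+\delta\|\le\|\bar g\|$, we have $\langle\bar g,\delta\rangle\le-\|\delta\|^2/2$. When we pass from $\bar g$ to $\bar g+\delta$, the mean of $Y$ changes by
$$
\sqrt n\,\langle\xi,\delta\rangle\le-\frac{\sqrt n}2\|\delta\|^2-\frac{z\langle\bar g^2,\delta\rangle}{2\bar\sigma}.
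$$
Its standard deviation changes by $\langle\bar g^2,\delta\rangle/(2\bar\sigma)+O(\|\delta\|^2+\e\|\delta\|)$, and the second term of \eqref{quant} by $O(\e\|\delta\|)$. The terms containing $\langle\bar g^2,\delta\rangle$ cancel in the quantile. Thus the $1-\alpha$ quantile of $Y$ increases by at most
$$
-\tfrac12\sqrt n\,\|\delta\|^2+C\|\delta\|^2+C\e\|\delta\|+C\rho\le C'\rho .
$$
Raising the critical value of $\phi_\xi$ by $C'\rho$ gives a test in $\KK$ that still satisfies \eqref{lin}. \qed

\bigskip
\noindent{\bf Construction of the test.} Let $h=Kg$, and introduce the polynomials in $f$
\begin{gather*}
Q=\langle g,h\rangle,\qquad A=\int h^3f,\qquad B=\langle hf,K(hf)\rangle,\\
\nu=\frac1{2n}\iint K(x-y)^2f(x)f(y)\,{\rm d}x\,{\rm d}y,\qquad V=\int h^2f+\nu+\kappa^2 .
\end{gather*}
Let $\hat Q,\hat A,\hat B,\hat V$ be their unbiased estimators, and put $\hat\sigma^2=\max(\hat V,\lambda\vt_0^2/8)$. The test $\phi^*_n$ rejects $\mathcal H_0$ if
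\begin{equation}\label{test}
\frac{\sqrt n}2\big(\hat Q-\vt_0^2\big)+\kappa\zeta>z\hat\sigma-\e\,\frac{(2z^2+1)\hat A+3(z^2+1)\hat B}{6\hat\sigma^2}+\kappa^2 .
\end{equation}
The small randomization $\kappa\zeta$ takes the place of Cram\'er's condition.

\begin{theorem}\label{loss}
Under $\mathcal B_1$ and $\mathcal B_2$, the test $\phi_n^*$ belongs to $\KK$ for all large $n$. If moreover $s>0$ and $\mu_n=\sqrt n\,m^{-2s}=O(n^{-c})$ for some $c>0$, then uniformly over $g\in\G(s,L)$ with $\vt>\vt_0$,
\begin{equation}\label{formula}
r_n(\phi_n^*,g)=\nn(u-z)\Big[\frac{\sqrt n}{2\sigma}\sum_k\big(1-w(k/m)\big)|g_k|^2+\frac{u\,\nu}{2\sigma^2}\Big]+o(\rho+\mu_n).
\end{equation}
\end{theorem}
\noindent{\bf Proof.} {\sl Representation of the power.} Let $g\in\G$ and $\|h\|\ge\vt_0/2$, so that $V\ge\lambda\vt_0^2/4$. Put
$$
\tilde u=\frac{\frac12\sqrt n\,(Q-\vt_0^2)-\kappa^2}{\sqrt V},\qquad \tilde a=\frac A{V^{3/2}},\qquad\tilde b=\frac B{V^{3/2}} .
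$$
We have exactly $\hat Q=Q+2\e I_1(h)+\e^2I_2(K)$. The gradient of $\int h^2f$ is $h_1=h^2+2K(hf)$, and $\nu/\rho$ is a polynomial of the type considered in \eqref{poly}. Therefore
$$
\hat\sigma=\sqrt V+\frac{\e I_1(h_1)}{2\sqrt V}+O_*(\e\sqrt\rho),\qquad \hat A=A+O_*(\e),\qquad\hat B=B+O_*(\e).
$$
Let $F$ be as in Theorem \ref{edge}, with $\xi=h-\e zh_1/(2\sqrt V)$. Then \eqref{test} becomes
$$
F>\sqrt V\Big(z-\tilde u-\frac\e6\big[(2z^2+1)\tilde a+3(z^2+1)\tilde b\big]\Big)+O_*(\e\sqrt\rho).
$$
Since $\e\sqrt\rho=\rho D^{-1/2}$, the last term exceeds $\rho D^{-1/4}$ in absolute value with probability $O(n^{-2})$. From $\int hh_1f=A+2B$ we get
$$
\varsigma=\sqrt V\Big(1-\frac{\e z}2(\tilde a+2\tilde b)+O(\e^2)\Big),\qquad\Gamma=A+3B+O(\e).
$$
By Theorem \ref{edge} and Taylor's formula, uniformly in $\tilde u\in\mathbb R$, the power equals $\N(\tilde u-z)+O(\rho n^{-\eta})$ plus $\e\,\nn(\tilde u-z)$ times
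$$
\frac{(2z^2+1)\tilde a+3(z^2+1)\tilde b}6+\frac{z(\tilde u-z)(\tilde a+2\tilde b)}2+\frac{(\tilde a+3\tilde b)\big((\tilde u-z)^2-1\big)}6 .
$$
This expression simplifies to $\tilde a\tilde u(\tilde u+z)/6+\tilde b\tilde u^2/2$. Hence, for some $\eta>0$,
\begin{equation}\label{power}
\E_g\phi_n^*=\Pi(\tilde u;\tilde a,\tilde b)+O(\rho\, n^{-\eta}).
\end{equation}

{\sl The level.} Under $\mathcal H_0$ we have $Q\le\vt_0^2$, because $0\le w\le1$. If $\|h\|\ge\vt_0/2$, then $\tilde u\le-c\kappa^2$, and for large $n$
$$
\Pi(\tilde u;\tilde a,\tilde b)\le\alpha-c\min(|\tilde u|,1)\le\alpha-c'\rho/\ln n .
$$
So \eqref{power} is less than $\alpha$. If $\|h\|<\vt_0/2$, then $Q\le\vt_0^2/2$ and the left side of \eqref{test} has mean at most $-c\sqrt n$. Its variance and the second moment of the right side are bounded. The rejection probability is then $O(n^{-1})$.

{\sl The loss.} Let $g\in\G(s,L)$ and $\vt>\vt_0$. For every $s>0$ one has $\|g^2\|_{H^s}\le C\|g\|_\infty\|g\|_{H^s}$ (\cite{Tay}, Chapter 13). Thus $gf=\lambda g+g^2$ is bounded in $H^s$. Since $w=1$ near the origin,
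$$
\|g-h\|+\|gf-K(gf)\|\le Cm^{-s},\qquad|\langle g-h,gf\rangle|\le Cm^{-2s}=C\e\mu_n .
$$
In particular \eqref{power} applies for large $n$. It follows that $V=\sigma^2+\nu+\kappa^2+O(\e\mu_n)$, where $\nu=O(\rho)$, and that
$$
\e\big(|\tilde a-a|+|\tilde b-b|\big)\le C\e(m^{-s}+\rho)=o(\rho+\mu_n).
$$
Consequently
$$
u-\tilde u=\frac{\sqrt n\,\langle g,g-h\rangle}{2\sigma}+\frac{u\nu}{2\sigma^2}+(1+u)\,o(\rho+\mu_n).
$$
For $u\le\ln n$, subtract \eqref{power} from the expansion of Theorem \ref{env}, taken with $\eta<c_0$. Since
$$
\Pi(u;a,b)-\Pi(\tilde u;a,b)=\nn(u-z)(u-\tilde u)+O\big((u-\tilde u)^2+\e|u-\tilde u|\big),
$$
we obtain \eqref{formula}. For $u>\ln n$ we have $\tilde u\ge u/2$. Then the power is $1-o(\rho)$, and both the loss and the main term of \eqref{formula} are $o(\rho)$. \qed

\section{Power Loss}
Throughout this section $s>d/4$. Put $\ell=\lambda+\vt_0$, $\sigma_0=\vt_0\sqrt\ell$ and
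$$
\gamma=\frac{4s-d}{4s+2d},\qquad q=\frac{2s}{2s+d},\qquad w_*(y)=(1-|y|^{2s})_+ .
$$
With $v_d$ the volume of the unit ball, let
\begin{gather*}
J=\int w_*^2=\frac{8s^2v_d}{(2s+d)(4s+d)},\qquad c_1=\frac L{2\sigma_0},\qquad c_2=\frac{\ell^2J}{4\sigma_0^2},\\
C_*=\Big(\frac{c_1}{1-q}\Big)^{1-q}\Big(\frac{c_2}q\Big)^q .
\end{gather*}

\begin{theorem}\label{main}
Let $s>d/4$ and $L>0$, and let $\mathbb U\subset(0,\infty)$ be an interval with nonempty interior, possibly the whole half-line. Then
$$
\lim_{n\to\infty}n^{\gamma}\inf_{\phi\in\KK}\ \sup_{g\in\G(s,L),\ u_n(g)\in\mathbb U}r_n(\phi,g)=C_*\sup_{u\in\mathbb U}u^q\,\nn(u-z).
$$
The tests \eqref{test}, with suitable $w$ and with $m$ proportional to $n^{3/(4s+2d)}$, come arbitrarily close to this limit.
\end{theorem}

Call a sequence of tests in $\KK$ {\sl first order efficient} on $\G(s,L)$ if its maximal loss there is $o(1)$, and {\sl second order efficient} if this loss is $o(n^{-1/2})$. Since $0<\gamma<1$, and $\gamma>1/2$ exactly when $s>d$, we obtain the following.

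\begin{corollary}
For every $s>d/4$ there are first order efficient tests on $\G(s,L)$. Second order efficient tests exist if and only if $s>d$. For no $s$ can the maximal loss be $O(n^{-1})$.
\end{corollary}

The next theorem gives the price of doing better than $n^{-\gamma}$ at one smooth alternative. Fix $u>0$ and let $g_1$ be the constant signal $\vt_1=\vt_0+\e u\sqrt\ell$. It belongs to every Sobolev ball, and $u_n(g_1)=u+O(\e)$.

\begin{theorem}\label{adapt}
Let $s>d/4$ and $\gamma<\gamma_1\le1$, and put
$$
\gamma_2=\max\Big\{\frac{2s}d(1-\gamma_1)-\frac12,\ \frac{4s-d}{8s+2d}\Big\}<\gamma .
$$
If $\phi_n\in\KK$ and $r_n(\phi_n,g_1)=O(n^{-\gamma_1})$, then
$$
\liminf_{n\to\infty}\ n^{\gamma_2}\sup_{g\in\G(s,L),\ \vt>\vt_0}r_n(\phi_n,g)>0 .
$$
For $\gamma_1\le(4s-d)/(4s+d)$ the two orders $n^{-\gamma_1}$ and $n^{-\gamma_2}$ are attained by one sequence of tests.
\end{theorem}

\begin{corollary}
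A test that attains the minimax rate for a smoothness $s'>s$ misses the rate for $s$ by a power of $n$. A test whose loss at $g_1$ is $O(n^{-1})$ is not second order efficient on any ball $\G(s,L)$, however large $s$ is.
\end{corollary}

Both lower bounds come from the following lemma. Its first inequality plays the role of the constrained risk inequality of Brown and Low \cite{BL}.

\begin{lemma}\label{low}
Let the numbers $\tau_k=\tau_{-k}\ge0$, $0<|k|\le n$, depend on $n$ and satisfy $\sum|k|^{2s}\tau_k\le L$. Put
$$
\Delta_n=\frac{\sqrt n}{2\sigma_0}\sum\tau_k,\qquad\chi^2=\frac{n^2}{2\ell^2}\sum\tau_k^2 .
$$
Assume that $\Delta_n\to0$, that $\Delta_n\ge n^{-1+c}$ for some $c>0$, and that $\chi\le1$. Then there are finite sets $\mathcal E_n\subset\G(s,L)$, on which $u_n(g)\to u$ uniformly, such that for all $\phi\in\KK$ and $n^{-1}\le p\le1$
\begin{equation}\label{low1}
\max_{\mathcal E_n}r_n(\phi,g)\ge(1+o(1))\,\nn(u-z)\Delta_n-\frac{r_n(\phi,g_1)}p-C\chi(p\chi+\e).
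\end{equation}
The constant $C$ does not depend on the $\tau_k$.

Suppose in addition that $\tau_k=\bar\tau\,w(k/m)$, where $w\not\equiv0$ is fixed, smooth and compactly supported and $m$ satisfies $\mathcal B_2$. If $\chi\to0$ and $\chi/\e\to\infty$, then
\begin{equation}\label{low2}
\max_{\mathcal E_n}r_n(\phi,g)\ge\nn(u-z)\Big[\Delta_n-\frac{\chi^2}{2u}\Big]-o(\Delta_n+\chi^2).
\end{equation}
\end{lemma}
\noindent{\bf Proof.} {\sl The alternatives.} The functions $e_k(y)=\cos(2\pi k\cdot y)+\sin(2\pi k\cdot y)$ are orthonormal. For independent symmetric signs $\omega_k$, put
$$
\delta_\omega=\sum\omega_k\sqrt{\tau_k}\,e_k,\qquad g_\omega=g_1+\delta_\omega .
$$
Let $\mathbb B$ be the event $\|\delta_\omega\|_\infty\le\frac12\min(\vt_0,M-\vt_0)$. We have $\sum\tau_k=o(\e)$, and the gradient of $\delta_\omega$ is bounded by a power of $n$. Hoeffding's inequality on a grid of polynomial size therefore gives $\bP(\mathbb B^c)\le Ce^{-c\sqrt n}$. For large $n$ the set $\mathcal E_n=\{g_\omega:\omega\in\mathbb B\}$ lies in $\G(s,L)$.

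Since $\int\delta_\omega=0$, we have $\|g_\omega\|^2=\vt_1^2+\sum\tau_k$. For the same reason, on $\mathbb B$ the quantities $\sigma,a,b$ of $g_\omega$ differ from those of $g_1$ by $O(\sum\tau_k)$. Hence $u_n(g_\omega)=u_n(g_1)+(1+O(\e))\Delta_n$. By Theorem \ref{env}, uniformly on $\mathbb B$,
\begin{equation}\label{gap}
\beta_n^*(g_\omega)-\beta_n^*(g_1)=(1+o(1))\,\nn(u-z)\Delta_n .
\end{equation}

{\sl A larger experiment.} Put $\ell_1=\lambda+\vt_1$ and $n'=n\ell_1+n^{2/3}$. We observe the count $N=X(\T)$ and an independent Poisson process $X'$. Under $g_\omega$ the intensity of $X'$ is $n'(1+\delta_\omega/\ell_1)$. Under $g_1$, and under the constant null signal $\vt_0$, it is $n'$. Denote the expectations in the last two cases by $\E_1$ and $\E_0$.

Let $\tilde\phi$ apply $\phi$ to $N$ points chosen at random from $X'$, and accept if $X'(\T)<N$. This last event has probability $O(n^{-3})$. Given $N$, the chosen points have the same law as the points of $X$. Therefore $\E_0\tilde\phi\le\alpha$, and at $g_1$ and on $\mathcal E_n$ the powers of $\tilde\phi$ and $\phi$ differ by $O(n^{-3})$.

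Put $Z_\omega=\prod_{y\in X'}(1+\delta_\omega(y)/\ell_1)$. On $\mathbb B$ this is the likelihood ratio of $g_\omega$ with respect to $g_1$. For all $\omega,\omega'$ we have $\E_1Z_\omega=1$ and
$$
\E_1Z_\omega Z_{\omega'}=e^{\Xi},\qquad\Xi=\frac{n'}{\ell_1^2}\sum\tau_k\omega_k\omega_k' .
$$
For independent $\omega,\omega'$, the variable $\Xi$ satisfies $\E e^{t\Xi}\le e^{t^2\bar\chi^2}$, where $\bar\chi^2=\frac12\E\,\Xi^2=(1+o(1))\chi^2$. Let $W=\E_\omega Z_\omega-1$. Then
$$
\E_1W=0,\qquad \E_1W^2\le e^{\bar\chi^2}-1 .
$$
The second moment of $\E_\omega[Z_\omega1_{\mathbb B^c}]$ is at most $\bP(\mathbb B^c)(\E e^{2\Xi})^{1/2}$, which is exponentially small. Hence
\begin{equation}\label{mix}
(1-p)\,\E_{g_1}\phi+p\,\E_\omega\big[1_{\mathbb B}\E_{g_\omega}\phi\big]=\E_1\big[\tilde\phi\,(1+pW)\big]+O(n^{-3}).
\end{equation}

{\sl The gain from $X'$.} Let $Z_1$ be the likelihood ratio of $g_1$ with respect to the constant signal $\vt_0$. It is an increasing function of $N$. Let $k_\alpha$ be its Neyman--Pearson critical value, and put $Y=1-k_\alpha/Z_1$. The Neyman--Pearson test belongs to $\KK$, because $\int g\le\vt_0$ under $\mathcal H_0$. Thus $\beta_n^*(g_1)=k_\alpha\alpha+\E_1Y_+$. Since $\E_1[\tilde\phi/Z_1]\le\alpha$ and $W$ is independent of $Y$,
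\begin{equation}\label{bayes}
\E_1\big[\tilde\phi\,(1+pW)\big]\le k_\alpha\alpha+\E_1(Y+pW)_+=\beta_n^*(g_1)+\E_1G(Y),
\end{equation}
where $G(y)=\E_1(y+pW)_+-y_+$. The function $G$ is nonnegative, increases on $(-\infty,0]$ and decreases on $[0,\infty)$. Also
$$
\int G=\tfrac12p^2\,\E_1W^2,\qquad G(0)\le Cp\chi,\qquad G(y)\le\E_1(p|W|-|y|)_+ .
$$
By the Berry--Esseen inequality for $N$, the law of $\ln(Z_1/k_\alpha)$ under $g_1$ is within $O(\e)$, in Kolmogorov distance, of the Gaussian law with mean $u(u-z)$ and variance $u^2$. So the law of $Y$ is within $O(\e)$ of a law with a bounded continuous density $\psi$, and $\psi(0)=\nn(u-z)/u$. The superlevel sets of $G$ are intervals, whence
\begin{equation}\label{gain}
\E_1G(Y)\le\int G\psi+C\e\,G(0)\le Cp\chi(p\chi+\e).
\end{equation}
Combining \eqref{gap}--\eqref{bayes}, we get
$$
(1-p)\,r_n(\phi,g_1)+p\max_{\mathcal E_n}r_n(\phi,g)\ge p\,(1+o(1))\,\nn(u-z)\Delta_n-\E_1G(Y)-O(n^{-3}).
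$$
Together with \eqref{gain} this proves \eqref{low1}.

For \eqref{low2} take $p=1$. The second order term of the Wiener--It\^o expansion of $W$ is
$$
W_2=\frac{n'\bar\tau}{2\ell_1^2}\,I_2\big(K-w(0)\big),
$$
where $I_2$ refers to $X'$, with $n'$ in place of $n$ and $f=1$. By Lemma \ref{mom}, $W_2=O_*(n\bar\tau\sqrt D)=O_*(\chi)$. Moreover $\E_1W_2^2=\bar\chi^2$, so that
$$
\E_1(W-W_2)^2\le e^{\bar\chi^2}-1-\bar\chi^2=O(\chi^4).
$$
For each fixed $y_0>0$ it follows that $\E_1(|W|-y_0)_+=O(\chi^4)$, and
$$
\int G\psi\le\Big(\frac12+o(1)\Big)\chi^2\sup_{|y|\le y_0}\psi(y)+O(\chi^4).
$$
Let $y_0\to0$ and note that $\e\chi=o(\chi^2)$. The first inequality in \eqref{gain} becomes $\E_1G(Y)\le(1+o(1))\,\nn(u-z)\chi^2/(2u)$, which proves \eqref{low2}. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{main}.} Take $m=x\,n^{3/(4s+2d)}$ with a constant $x>0$. Then $\mathcal B_2$ holds, $\rho=x^dn^{-\gamma}$ and $\mu_n=x^{-2s}n^{-\gamma}$. Put
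$$
\Psi(x,u)=c_1x^{-2s}+c_2u\,x^d .
$$
By the inequality between weighted arithmetic and geometric means, $\min_x\Psi(x,u)=C_*u^q$. At the minimizer $x(u)$ the two terms are $(1-q)C_*u^q$ and $qC_*u^q$.

{\sl Upper bound.} Choose $w\ge w_*$ satisfying $\mathcal B_1$, with $\int w^2$ close to $J$. On $\G(s,L)$ the sum in \eqref{formula} is at most $Lm^{-2s}$. By the Cauchy--Schwarz inequality,
$$
\nu\le\frac{\|K\|^2\|f\|^2}{2n}=(1+o(1))\,\frac\rho2\,\|f\|^2\int w^2 .
$$
Since $g\ge0$, Jensen's inequality gives $\sigma^2=\lambda\vt^2+\int g^3\ge\vt^2(\lambda+\vt)$. Also $\|f\|\le\lambda+\vt$. For $\vt>\vt_0$ we conclude that $\sigma\ge\sigma_0$ and $\|f\|^2/\sigma^2\le\ell^2/\sigma_0^2$. So Theorem \ref{loss} yields, uniformly in $g$,
$$
n^\gamma r_n(\phi_n^*,g)\le\nn(u-z)\,\Psi(x,u)+C\Big(\int w^2-J\Big)+o(1),
$$
where $C$ does not depend on $w$.

Let $u_1>0$ maximize $u^q\,\nn(u-z)$ over the closure of $\mathbb U$, and take $x=x(u_1)$. Then
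$$
\nn(u-z)\,\Psi(x,u)=C_*u_1^q\,\big(1-q+qu/u_1\big)\,\nn(u-z).
$$
This function and $u^q\,\nn(u-z)$ are both log-concave, and they have the same logarithmic derivative at $u_1$. Hence the former is also maximal at $u_1$ over the closure of $\mathbb U$. Letting $\int w^2\to J$ gives the upper bound.

{\sl Lower bound.} Fix $u$ in the interior of $\mathbb U$, and define $x$ by
$$
\frac{u\ell^2}{\sigma_0}\,x^{2s+d}\int|y|^{2s}w_*(y)\,{\rm d}y=L .
$$
Take a smooth even function $w\not\equiv0$ with $0\le w\le w_*$, and put
$$
\tau_k=\frac{u\ell^2}{\sigma_0\,n^{3/2}}\;w(k/m),\qquad k\ne0 .
$$
As $w\ne w_*$, the sum $\sum|k|^{2s}\tau_k$ has a limit smaller than $L$. Furthermore
$$
n^\gamma\Delta_n\to\frac{u\ell^2x^d}{2\sigma_0^2}\int w,\qquad n^\gamma\chi^2\to\frac{u^2\ell^2x^d}{2\sigma_0^2}\int w^2 .
$$
All conditions of Lemma \ref{low} hold. By \eqref{low2}, the lower limit of $n^\gamma$ times the minimax loss is at least
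$$
\nn(u-z)\,\frac{u\ell^2x^d}{4\sigma_0^2}\Big(2\int w-\int w^2\Big).
$$
Let $w$ tend to $w_*$, and use $\int w_*=J+\int|y|^{2s}w_*$. The bound becomes $\nn(u-z)\,\Psi(x,u)$, which is at least $C_*u^q\,\nn(u-z)$. It remains to take the supremum over $u$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{adapt}.} For a large constant $C_1$ put
$$
D=m^d=C_1\max\big\{n^{1-\gamma_1},\ n^{2d/(4s+d)}\big\}.
$$
Let $\tau_k$ be constant for $0<|k|\le m$ and zero otherwise, with $\sum\tau_k=Lm^{-2s}$. Then $\Delta_n$ is of exact order $n^{-\gamma_2}$, and $\chi\sim C\Delta_n\sqrt{n/D}$, where $C$ does not depend on $C_1$. In particular $\chi^2\le Cn^2D^{-1-4s/d}\le1$ if $C_1$ is large.

Take $p=n^{-\gamma_1/2}/\chi$. If the first term in the definition of $D$ is the larger one, $p$ is of order $n^{\gamma_2-\gamma_1}$. Otherwise it is of order $n^{-\gamma_1/2}$. In both cases $n^{-1}\le p\le1$ for large $n$. Since $\e\le n^{-\gamma_1/2}$, the terms subtracted in \eqref{low1} are at most
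$$
C\chi\, n^{-\gamma_1/2}\le C'\Delta_n\big(n^{1-\gamma_1}/D\big)^{1/2}\le C'C_1^{-1/2}\Delta_n ,
$$
with $C'$ independent of $C_1$. For large $C_1$ the maximal loss is therefore at least $c\Delta_n$.

For the last assertion use $\phi_n^*$ with $D=n^{1-\gamma_1}$. Then $\rho=n^{-\gamma_1}$ and $\mu_n=n^{-\gamma_2}$, so by Theorem \ref{loss} the maximal loss is $O(n^{-\gamma_2})$. At $g_1$ the same theorem applies with an arbitrarily large smoothness index, and gives the loss $O(n^{-\gamma_1})$. \qed

\bigskip
\noindent{\bf Example 1. (One derivative.)} Let $d=1$ and $s=1$. Then $\gamma=1/2$, $q=2/3$ and $J=16/15$. The minimax loss over all alternatives in $\G(1,L)$ is asymptotic to
$$
\Big(\frac{6L}{25}\Big)^{1/3}\frac{\sqrt{\lambda+\vt_0}}{\vt_0^{5/3}}\;\frac{u_*^{2/3}\,\nn(u_*-z)}{\sqrt n},\qquad u_*=\frac{z+\sqrt{z^2+8/3}}2 .
$$
It is of the same order as the second term of the envelope power function.

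\medskip
\noindent{\bf Example 2. (Tuning by the quadratic risk.)} The usual cut-off for estimating $\vt^2$ is $m=n^{2/(4s+d)}$. It corresponds to $\gamma_1=(4s-d)/(4s+d)$ in Theorem \ref{adapt}. The test \eqref{test} with this cut-off has a maximal loss of exact order $n^{-(4s-d)/(8s+2d)}$, so it is never second order efficient. For $d=1$ and $s=2$ it loses $n^{-7/18}$, whereas the optimal test loses $n^{-7/10}$.

\section{Appendix}
{\bf Proof of Lemma \ref{mom}.} Let $p$ be even, and arrange the variables of $p$ copies of $\mathsf k$ in $p$ rows. The diagram formula (\cite{LP}, Chapter 12) expresses $\E I_j(\mathsf k)^p$ as $\e^{jp}$ times a sum over partitions of these variables. The blocks have at least two elements and meet each row at most once. For each partition, the variables within a block are identified, and the product of the kernels is integrated with respect to $nf\,{\rm d}y$ in each block.

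Each term factorizes over the connected groups of rows. Consider a group with $r\ge2$ rows and $t\le jr/2$ blocks. Its $r$ trees combine into a connected graph with $r(v-1)$ edges and $r(v-j)+t$ vertices. Integrate $H$ along a spanning tree, and bound it by $CD$ on the remaining $r(j-1)-t+1$ edges. As $D\le n$, the group contributes at most
$$
Cn^{t-jr/2}D^{r(j-1)-t+1}\le CD^{jr/2-r+1}\le CD^{r(j-1)/2}.
$$
Multiplying over the groups proves the lemma. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{edge}.} Put $U=\frac\e2I_2(K)$ and $\nu=\E U^2$. By Lemma \ref{mom}, $U=O_*(\sqrt\rho)$. By Fourier inversion it suffices to estimate
$$
\int\big|\E e^{itF}-\Theta(t)\big|\,\frac{{\rm d}t}{|t|},\qquad\Theta(t)=e^{-\varsigma^2t^2/2}\Big(1+\frac{\e\,\Gamma(it)^3}6\Big).
$$
Let $t_0=n^{\eta_0}$ with a small $\eta_0>0$, and let $t_1=\kappa^{-1}\ln n$. Note that $\e t_1\to0$ by $\mathcal B_2$. The contribution of $\Theta$ for $|t|>t_0$ is $O(n^{-2})$. So is that of $\E e^{itF}$ for $|t|>t_1$, because of the factor $e^{-\kappa^2t^2/2}$.

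{\sl The range $|t|\le t_0$.} The moments of $U$ are polynomials in the intensity of $X$. By the Mecke formula, $\E[e^{itI_1(\xi)}U^j]/\E e^{itI_1(\xi)}$ is the corresponding polynomial evaluated at $n\tilde f$, where $\tilde f=fe^{it\e\xi}$. Put $\theta=(\tilde f-f)/\e$. Then $|\theta|\le C|t|$ and $\theta=it\xi f+O(\e t^2)$. For $j=1$ the ratio is
\begin{equation}\label{tilt}
m_1=\frac\e2\int\theta\,K\theta=-\frac{\e t^2}2\langle\xi f,K(\xi f)\rangle+O(\e^2|t|^3).
\end{equation}
For $j=2$ it is
$$
m_1^2+\e^2\int(K\theta)^2\tilde f+\frac{\e^2}2\int K^2\,\tilde f\otimes\tilde f=\nu+O\big(\e^2(t^2+t^4)+\e\rho|t|\big).
$$
We also have
$$
\E e^{itI_1(\xi)}=e^{-\frac{t^2}2\int\xi^2f}\Big(1+\frac{\e(it)^3}6\int\xi^3f+O\big(\e^2(t^4+t^6)\big)\Big).
$$
Replacing $e^{itU}$ by $1+itU-t^2U^2/2$ costs $O(|t|^3\rho^{3/2})$. Since $\varsigma^2=\int\xi^2f+\nu+\kappa^2$ and $\e\le\sqrt\rho$, these formulas give
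$$
\big|\E e^{itF}-\Theta(t)\big|\le C|t|(1+|t|)^{C_2}\big(\e^2+\rho^{3/2}\big)
$$
with an absolute constant $C_2$. By $\mathcal B_2$, this range contributes $O(\rho n^{-\eta})$ if $\eta_0$ is small enough.

{\sl The range $t_0<|t|\le t_1$.} We condition on most of the points, as is done for $U$-statistics in \cite{BGZ}. By independent thinning write $X=X_1+X_2$, where $X_1$ has intensity $\delta nf$ and $\delta=t^{-2}\ln^2n$. Let $I_j^{(1)}$ and $I_j^{(2)}$ be the integrals with respect to the two centered processes, with the same factor $\e^j$. Up to a function of $X_2$, the sum $I_1(\xi)+U$ equals $I_1^{(1)}(\tilde\xi)+U_1$, where
$$
\tilde\xi(y)=\xi(y)+\e I_1^{(2)}\big(K(y-\cdot)\big),\qquad U_1=\frac\e2I_2^{(1)}(K),\qquad\E U_1^2=\delta^2\nu .
$$
Replace $e^{itU_1}$ by $1+itU_1$, and apply to $X_1$ the first equality in \eqref{tilt}. Bounding the resulting ratio crudely, we obtain
$$
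\big|\E e^{itF}\big|\le Cn\,\E\exp\Big\{-\delta n\int\big(1-\cos(t\e\tilde\xi)\big)f\Big\}+\frac{t^2\delta^2\nu}2 .
$$
For $j\ge2$, the $j$th cumulant of $I_1^{(2)}(K(y-\cdot))$ is at most $C\e^{j-2}D^{j-1}\le CD^{j/2}$ in absolute value. Thus $\tilde\xi(y)-\xi(y)=O_*(\sqrt\rho)$ uniformly in $y$.

By assumption, $|\xi|$ is bounded and is at least $c$ on a set of measure at least $c$. By Markov's inequality, with probability $1-O(n^{-3})$ we have $c/2\le|\tilde\xi|\le C$ on a set of measure at least $c/2$. Since $\e|t|\to0$, on this event the exponent is at most $-c'\delta t^2=-c'\ln^2n$. Hence
$$
\big|\E e^{itF}\big|\le Cn^{-2}+C\rho\,t^{-2}\ln^4n .
$$
This range contributes $O(n^{-2}\ln n+\rho\, t_0^{-2}\ln^4n)$, which completes the proof. \qed

\end{document}
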